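# A Sharp, Condition-Number-Free Convergence Constant for Federated Averaging with Arbitrary Client Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract—** Client sampling probabilities in federated learning (FL) are often chosen by minimizing a convergence bound, so the bound should describe the true cost of sampling. For FedAvg with arbitrary sampling probabilities, Luo et al. bound the error of the last global model after $R$ rounds by a sampling term proportional to the condition number $\kappa$, plus a second term of order $1/R$. Sharper analyses of stochastic gradient descent replace $\kappa$ by $\log R$, or avoid both by averaging iterates or fixing $R$ in advance. This paper shows that sampling from a fixed population needs none of these. With $E$ local steps on mini-batches of smooth losses, strong convexity $\mu$, and learning rate $a/(\mu E(\gamma+r))$ in round $r$, the error is at most

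$$\Big(\frac a2+\frac1{8(2a-1)}\Big)\frac{V}{\mu R}+\tilde O(R^{-5/4}),$$

where $V$ is the variance of the aggregated gradient at the optimum. The constant is the best possible for every $a>3/4$, and its minimum is $(1+\sqrt2)/4\approx0.604$. If the local noise satisfies only a variance bound, we show that the exact constant is instead $\frac a4\ln\kappa+O(1)$. We also solve the resulting sampling design problem globally.

**Index Terms—** Federated learning, client sampling, last iterate, convergence analysis, lower bounds.

## 1 Introduction

In federated learning, a server trains a model with clients that keep their data locally. Since bandwidth is scarce, FedAvg [2] contacts only $K$ of the $N$ clients in a round, and each of them takes $E$ local steps. Clients differ in speed and in data, so it can pay to sample them unevenly.

Luo et al. [1] choose the sampling probabilities $\boldsymbol q$ by means of a convergence bound. For $L$-smooth, $\mu$-strongly convex losses with data weights $p_i$, their Theorem 1 states that

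$$\mathbb E F(w^{(R)})-F^*\le\frac1R\Big(\alpha\sum_{i=1}^N\frac{p_i^2G_i^2}{Kq_i}+\beta\Big),\qquad \alpha=\frac{8\kappa E}{\mu}.\tag{1}$$

Here $\kappa=L/\mu$, $G_i$ is the largest stochastic gradient norm of client $i$ during training, and $\beta$ collects local noise, client drift, heterogeneity and the initial distance.

Bound (1) concerns the model that the server actually holds, under a learning rate that does not depend on $R$. To our knowledge, every earlier bound with these two features that is uniform over this function class loses a factor of $\kappa$ or $\log R$.

**Key Question:** *What is the true worst-case price of client sampling for the last global model, and does it grow with the condition number?*

A variance bound alone cannot give the answer. Our proof also uses the fact that the sampling noise has the same law in every round. The contributions are as follows.

- *Condition-number-free bound.* The coefficient of the sampling term is at most $A(a)/\mu$, where
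$$A(a)=\frac a2+\frac1{8(2a-1)}.$$
The best $a$ replaces $8\kappa E$ in (1) by $0.604$. Gradient norms enter only at the optimum, and drift and initialization move to lower order (Theorem 1).
- *Matching lower bound.* For every $a>3/4$, no smaller constant is valid for all $\kappa$ and $N$, even with exact local gradients (Theorem 2).
- *Separation from general noise.* Under a variance bound alone, we find the exact constant for every $\kappa$. It grows like $\frac a4\ln\kappa$ (Theorem 3).
- *Sampling design.* The non-convex design problem of [1] reduces to one monotone scalar equation (Theorem 4).

## 2 Related Work

Earlier work falls into two groups: analyses of client sampling, and analyses of the last iterate of stochastic gradient descent (SGD).

In the first group, Li et al. [3] treat uniform and data-proportional sampling, and [1] extends their bound to arbitrary $\boldsymbol q$. Chen et al. [4] handle non-uniform sampling without bounded gradients. They control the squared distance to the optimum, and converting this to loss costs a factor $\kappa$. Karimireddy et al. [5] avoid that factor under uniform sampling by averaging the global models.

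For the second group, the table lists the coefficient of $(\text{noise level})/(\mu R)$.

| Result | Output | Needs $R$ in advance | Coefficient |
|---|---|---|---|
| Rakhlin et al. [6] | last iterate | no | $O(\kappa)$ |
| Shamir and Zhang [7], Liu and Zhou [8] | last iterate | no | $O(\log R)$ |
| Jain et al. [9] | last iterate | yes | $O(1)$ |
| Lacoste-Julien et al. [10] | weighted average | no | $2$ |
| Theorem 1 | last iterate | no | $0.604$ |

The earlier rows allow more general noise, and several allow non-smooth losses, for which the logarithm is necessary with $1/t$ steps [11]. Grimmer and Shen [12] determine the exact worst case of SGD on smooth convex objectives under a variance bound. Theorem 3 is an asymptotic, strongly convex counterpart of their result. For convex problems with constant steps, [13] obtains optimal last-iterate rates with dimension-dependent constants.

For one fixed, twice differentiable objective, classical asymptotic normality [14] corresponds to a coefficient of at most $a^2/(4a-2)$. This is smaller than $A(a)$, so Theorem 2 shows that the classical limit is not uniform over the class.

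We borrow several tools. Fontaine et al. [15] approximate SGD with decaying steps by a diffusion. The stationary form of identity (10) below is a fluctuation–dissipation relation [16]. Our Gaussian approximation rests on Zhai's theorem [17]. Time-varying Moreau envelopes appear in the last-iterate analysis of [18], and the related moving-comparator argument is due to [19]. The new ingredients are the scaling inequality (9) and the instance that makes it tight.

Section 3 gives the model. Section 4 proves the upper bound, and Section 5 proves its sharpness. Section 6 treats sampling design, and Section 7 concludes.

## 3 Preliminaries and System Model

### 3.1 Federated Learning

The objective is $F=\sum_{i=1}^Np_iF_i$ on $\mathbb R^d$, where $p_i>0$ and $\sum_ip_i=1$. Its minimizer is $w^*$ and its minimum is $F^*$. We put $\zeta_i=\|\nabla F_i(w^*)\|$ and $D^2=\mathbb E\|w^{(0)}-w^*\|^2$.

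### 3.2 Client Sampling and Aggregation

We study Algorithm 1 of [1]. In round $r=0,1,\dots$, the server makes $K$ independent draws from $\boldsymbol q$, where all $q_i>0$. Each drawn client starts from $w^{(r)}$, takes $E$ SGD steps with learning rate

$$\frac{a}{\mu E(\gamma+r)},$$

and returns $w_i^{(r+1)}$. A client drawn several times computes once. The server sets

$$w^{(r+1)}=w^{(r)}+\sum_i\omega_i\big(w_i^{(r+1)}-w^{(r)}\big),\qquad \omega_i=\frac{p_i}{Kq_i}\cdot\#\{\text{draws of }i\}.$$

The learning rate $2/(\mu(\gamma+r))$ of [1] is the case $a=2E$. Throughout, $a>3/4$, $\gamma$ is an integer, and $T=\gamma+R$.

## 4 Convergence Bound for Arbitrary Client Sampling

### 4.1 Assumptions

**Assumption 1.** Each $F_i$ is $L$-smooth.

**Assumption 2.** Each $F_i$ is $\mu$-strongly convex, with $0<\mu<L$.

**Assumption 3.** A stochastic gradient of client $i$ at $w$ equals $\nabla F_i(w)+\epsilon+\epsilon'$. Conditionally on all earlier draws and gradient evaluations:

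- $\epsilon$ has a fixed, bounded, centered law depending only on $i$, with second moment $\sigma_i^2$;
- $\epsilon'$ is centered, with second moment at most $\nu_i^2+L^2\|w-w^*\|^2$.

Unbiased noise of bounded variance, as in [1], is the case $\epsilon=0$. Mini-batch sampling from fixed local datasets with $L$-smooth losses is covered with $\nu_i=0$: let $\epsilon$ be the error of the same mini-batch at $w^*$. This includes the regularized linear and logistic regression examples of [1].

### 4.2 The Aggregation Noise

Let $\epsilon_{i,j}$ belong to local step $j$ of client $i$. The noise of one round at the optimum is

$$\xi=\sum_i\omega_i\Big(\nabla F_i(w^*)+\frac1E\sum_{j=0}^{E-1}\epsilon_{i,j}\Big).$$

**Lemma 1.** *The vectors $\xi$ of different rounds are i.i.d. and centered, with second moment*

$$V=\sum_i\frac{p_i^2(\zeta_i^2+\sigma_i^2/E)}{Kq_i}+\Big(1-\frac1K\Big)\sum_i\frac{p_i^2\sigma_i^2}{E}.\tag{2}$$

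*For fixed vectors or scalars $x_i$, the sum $\sum_i\omega_ix_i$ has mean $\sum_ip_ix_i$ and variance at most $\sum_ip_i^2\|x_i\|^2/(Kq_i)$.*

*Proof.* The sum $\sum_i\omega_ix_i$ is the average of $K$ independent copies of $p_Ix_I/q_I$ with $I\sim\boldsymbol q$. This gives the second claim, with equality when $\sum_ip_ix_i=0$, as for $x_i=\nabla F_i(w^*)$. Given the draws, the $\epsilon_{i,j}$ are independent and centered, with laws that do not depend on the past. Finally, $\mathbb E\omega_i^2=p_i^2(1/(Kq_i)+1-1/K)$. ∎

The corresponding quantity for $\epsilon'$ is $V'=\sum_i\mathbb E[\omega_i^2]\nu_i^2/E$.

The following parameters affect only the offset $\gamma$ and the lower-order terms. Let $\Sigma$ be the covariance of $\xi$, let $k$ be its rank, and let $b$ be an almost sure bound on $\|\xi\|$. If all $\sigma_i=0$, then $k\le N-1$ in every dimension $d$. With $h_i=\zeta_i+(\sigma_i+\nu_i)/\sqrt E$, put

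$$\chi=1+\sum_i\frac{p_i^2}{Kq_i},\qquad H=\Big(\sum_ip_ih_i\Big)^2+\sum_i\frac{p_i^2h_i^2}{Kq_i}.$$

Lemma 1 gives $\mathbb E(\sum_i\omega_i)^2\le\chi$ and $\mathbb E(\sum_i\omega_ih_i)^2\le H$. Also $V\le H$.

### 4.3 Convergence Result

**Theorem 1 (Upper Bound).** *There is a constant $C_a$, depending only on $a$, with the following property. Under Assumptions 1–3, if $\gamma\ge C_a\chi\kappa^2$, then for every $R\ge1$,*

$$\sqrt{\mathbb EF(w^{(R)})-F^*}\le\sqrt{\frac{A(a)V}{\mu T}}+C_a\sqrt{\frac\kappa\mu\Big(\frac{V'}{T}+\frac{Q}{T^{3/2}}\Big)},\tag{3}$$

*where $Q=\gamma^{3/2}\mu^2D^2+\sqrt\gamma\,H+\kappa b\sqrt{kV}\ln T$. In particular, if all $\nu_i=0$, then*

$$\mathbb EF(w^{(R)})-F^*\le\frac{A(a)V}{\mu R}+\tilde O(R^{-5/4}).$$

We use one external result. Write $W_2$ for the quadratic Wasserstein distance between the laws of two random vectors.

**Zhai's theorem** [17, Theorem 1.1]. *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^k$ with covariance $\Sigma$ and $\|\xi_j\|\le b$. If $Z\sim\mathcal N(0,n\Sigma)$, then $W_2(\sum_j\xi_j,Z)\le5\sqrt k\,b\,(1+\ln n)$.*

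*Proof of Theorem 1.* We reduce FedAvg to a recursion with additive noise, prove the sharp bound for a diffusion, and then compare the two.

Translate so that $w^*=0$ and $F^*=0$. Write $w_t=w^{(t-\gamma)}$, $\eta_t=a/(\mu t)$ and $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. The symbols $\lesssim$ and $C$ hide constants that depend only on $a$. For large $C_a$, all $t\ge\gamma$ satisfy $t\ge\kappa^2$ and $\eta_tL\le1/4$. The gradient step $x\mapsto x-\eta_t\nabla F(x)$ is then $(1-a/t)$-Lipschitz.

**Step 1: reduction to additive noise.** Since $(1+1/t)^{-3/2}\ge1-3/(2t)$, nonnegative sequences satisfy

$$u_{t+1}\le\Big(1-\frac3{2t}\Big)u_t+e_t\ \ (t\ge\gamma)\quad\Longrightarrow\quad u_T\lesssim T^{-3/2}\Big(\gamma^{3/2}u_\gamma+\sum_{t=\gamma}^{T-1}t^{3/2}e_t\Big).\tag{4}$$

Let $\xi_t$ be the noise of the round that starts at $w_t$, and define

$$y_\gamma=0,\qquad y_{t+1}=y_t-\eta_t(\nabla F(y_t)+\xi_t).$$

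Then $\|y_{t+1}\|_2^2\le(1-a/t)^2\|y_t\|_2^2+\eta_t^2V$. As $2a>3/2$, (4) gives $\|y_t\|_2^2\lesssim V/(\mu^2t)$.

Condition on the past and on the draws of the current round. For a drawn client with local iterates $w_{i,j}$, let $\Delta_i$ be the largest conditional root mean square of $w_{i,j}-w_t$ over $j$. Noise terms of different steps are orthogonal, so

$$\Delta_i\le\eta_t\big(h_i+2L(\|w_t\|+\Delta_i)\big),\quad\text{hence}\quad\Delta_i\le2\eta_t(h_i+2L\|w_t\|).\tag{5}$$

The update is $w_{t+1}=w_t-\eta_t(\nabla F(w_t)+\xi_t+m_t+d_t)$, where

$$m_t=\sum_i(\omega_i-p_i)\big(\nabla F_i(w_t)-\nabla F_i(0)\big)+\sum_{i,j}\frac{\omega_i}E\epsilon'_{i,j},$$

$$d_t=\sum_{i,j}\frac{\omega_i}E\big(\nabla F_i(w_{i,j})-\nabla F_i(w_t)\big).$$

The term $m_t$ is centered given the earlier rounds. Lemma 1, Assumption 3 and (5) give

$$\|m_t\|_2^2\lesssim V'+\chi L^2\|w_t\|_2^2+\eta_t^2L^2H,\qquad\|d_t\|_2^2\lesssim\eta_t^2L^2\big(H+\chi L^2\|w_t\|_2^2\big).$$

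Let $U_t=\|w_t-y_t\|_2^2$. For $\theta>0$, Young's inequality yields

$$U_{t+1}\le(1+\theta)\big[(1-a/t)^2U_t+\eta_t^2\|m_t\|_2^2\big]+(1+1/\theta)\,\eta_t^2\|d_t\|_2^2.$$

Take $\theta=(a-3/4)/t$, and use $\|w_t\|_2^2\lesssim U_t+H/(\mu^2t)$ and $t\ge\kappa^2$. This gives

$$U_{t+1}\le\Big(1-\frac{a+3/4}t+\frac{C\chi\kappa^2}{t^2}\Big)U_t+\frac C{\mu^2}\Big(\frac{V'}{t^2}+\frac{\chi\kappa^2H}{t^3}\Big).$$

For large $C_a$, the first factor is at most $1-3/(2t)$. By (4) and $\chi\kappa^2\le\gamma$,

$$\|w_T-y_T\|_2^2\lesssim\frac{V'}{\mu^2T}+\frac{\gamma^{3/2}\mu^2D^2+\sqrt\gamma\,H}{\mu^2T^{3/2}}.\tag{6}$$

**Step 2: the diffusion.** Let $B$ be a Brownian motion with covariance $\Sigma$, so that $\mathbb E\|B_1\|^2=V$. For an amplitude $\theta\ge0$, consider

$$dX_t=-\eta_t\big(\nabla F(X_t)\,dt+\theta\,dB_t\big),\qquad t>0.\tag{7}$$

Put $c^2=a^2V/((2a-1)\mu^2)$. Let $X,X'$ be solutions with amplitudes $\theta,\theta'$ and the same $B$. Itô's formula and strong convexity give

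$$\frac d{dt}\|X_t-X_t'\|_2^2\le-\frac{2a}t\|X_t-X'_t\|_2^2+(\theta-\theta')^2\eta_t^2V.$$

Therefore, for $s<t$,

$$\|X_t-X_t'\|_2^2\le(s/t)^{2a}\|X_s-X_s'\|_2^2+(\theta-\theta')^2c^2/t.\tag{8}$$

Taking $X'\equiv0$ shows that the solution started from $0$ at time $s$ has $\|X_t\|_2\le\theta c/\sqrt t$. Because $2a>1$, (8) also shows that these solutions are Cauchy in $L^2$ as $s\downarrow0$, locally uniformly in $t$. Their limit $X^\theta$ solves (7) on $(0,\infty)$ and satisfies

$$\|X_t^\theta-X_t^{\theta'}\|_2\le|\theta-\theta'|\,c/\sqrt t.$$

Write $X=X^1$ and $M(t)=\|X_t\|_2\le c/\sqrt t$.

The main observation is that running longer is equivalent to lowering the amplitude. For $\lambda\ge1$, we have $\lambda\eta_{\lambda t}=\eta_t$, and $\lambda^{-1/2}B_{\lambda t}$ has the same law as $B$. Thus $X_{\lambda t}$ has the law of $X_t^{\theta}$ with $\theta=\lambda^{-1/2}$. The triangle inequality now gives

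$$M(\lambda t)\ge M(t)-(1-\lambda^{-1/2})\,c/\sqrt t.\tag{9}$$

By Itô's formula, $M^2$ is continuously differentiable, with

$$(M^2)'(t)=-2\eta_t\,\mathbb E\langle\nabla F(X_t),X_t\rangle+\eta_t^2V.\tag{10}$$

Letting $\lambda\downarrow1$ in (9) gives $(M^2)'(t)\ge-cM(t)t^{-3/2}$. This also holds if $M(t)=0$, since the derivative vanishes at a minimum. Strong convexity gives $F(x)\le\langle\nabla F(x),x\rangle-\frac\mu2\|x\|^2$. Combining these facts and maximizing over $M(t)$,

$$\mathbb EF(X_t)\le\frac{aV}{2\mu t}+\frac{\mu cM(t)}{2a\sqrt t}-\frac\mu2M(t)^2\le\frac{aV}{2\mu t}+\frac{\mu c^2}{8a^2t}=\frac{A(a)V}{\mu t}.\tag{11}$$

**Step 3: comparison.** Assume $V>0$, since otherwise $y$ and $X$ vanish. At integer times $s\ge\gamma$, both processes have the form

$$x_{s+1}=x_s-\eta_s(\nabla F(x_s)+v_s)+\delta_s,$$

with $v_s$ i.i.d., centered and of second moment $V$. For $y$, take $v_s=\xi_s$ and $\delta_s=0$. For $X$, take $v_s=B_{s+1}-B_s$. When $u\in[s,s+1]$,

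$$\|\nabla F(X_u)\|_2\lesssim\sqrt V,\qquad\|X_u-X_s\|_2\lesssim\frac{\sqrt V}{\mu s},\qquad|\eta_u-\eta_s|\lesssim\frac1{\mu s^2}.$$

Hence $\|\delta_s\|_2\lesssim\kappa\sqrt V/(\mu s^2)$.

Consider a block of $n\le t$ steps starting at $t$ and ending by $T$. Let $G$ be the composition of its noiseless gradient steps. It is $(t/(t+n))^a$-Lipschitz. The partial sums $S_s=\sum_{j=t}^{s-1}(\delta_j-\eta_jv_j)$ satisfy $\|S_s\|_2\lesssim\sqrt{nV}/(\mu t)$, because $\kappa\sqrt n\le t$. The sequence $x_s-S_s$ follows the noiseless steps up to an error of at most $\eta_sL\|S_s\|$ per step. Summing these errors, and replacing $\eta_j$ by $\eta_t$ in $S_{t+n}$, we get

$$\Big\|x_{t+n}-G(x_t)+\eta_t\sum_{s=t}^{t+n-1}v_s\Big\|_2\lesssim\frac{\kappa n^{3/2}\sqrt V}{\mu t^2}.\tag{12}$$

Put $\Omega=25kb^2(1+\ln T)^2$. The squared $W_2$ distance between the two block sums $\sum_sv_s$ is at most $\min\{\Omega,2nV\}$. The first bound is Zhai's theorem in the range of $\Sigma$, and the second comes from the independent coupling.

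Let $\mathcal W_t=W_2^2(y_t,X_t)$ and $\rho=a+3/4\in(3/2,2a)$. In each process the block sum is independent of $x_t$. We may therefore couple the starting points optimally and, independently, couple the block sums optimally. The cross term vanishes because the sums are centered. Now use (12) and Young's inequality with $1+\theta=(1+n/t)^{2a-\rho}$:

$$\mathcal W_{t+n}\le\Big(\frac t{t+n}\Big)^\rho\mathcal W_t+\frac C{\mu^2t^2}\Big[\min\{\Omega,2nV\}+\frac{\kappa^2n^2V}t\Big].\tag{13}$$

Let $n_0=\sqrt{\Omega t/V}/\kappa\ge1$, and choose $n=\min\{t,\lceil n_0\rceil\}$. The bracket is then $\lesssim n\kappa\sqrt{\Omega V/t}$. For its second term, use $n\le2n_0$. For its first term, use $\Omega\le n\Omega/n_0$ if $n\ge n_0$, and $V\le\sqrt{\Omega V/t}$ if $n=t<n_0$.

Cover $[\gamma,T]$ by such blocks. Truncating the last block only decreases its bracket. Multiply (13) by $(t+n)^\rho$ and sum. Since $\sum_{\rm blocks}nt^{\rho-5/2}\lesssim T^{\rho-3/2}$ and $\mathcal W_\gamma\le c^2/\gamma$,

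$$\mathcal W_T\lesssim\frac{\sqrt\gamma\,V+\kappa\sqrt{\Omega V}}{\mu^2T^{3/2}}.\tag{14}$$

Finally, $\|\nabla F\|^2\le2LF$, so $\sqrt F$ is $\sqrt{L/2}$-Lipschitz. By (6) and (14),

$$\Big|\sqrt{\mathbb EF(w_T)}-\sqrt{\mathbb EF(X_T)}\Big|\lesssim\sqrt{\frac\kappa\mu\Big(\frac{V'}T+\frac Q{T^{3/2}}\Big)}.\tag{15}$$

Together with (11), this proves (3). ∎

Theorem 1 compares with (1) as follows.

- For $a=2E$, the factor $8\kappa E$ becomes $E+1/(32E-8)$. For $a=2$ it becomes $25/24$. The minimum of $A$ is $(1+\sqrt2)/4$, at $a=(2+\sqrt2)/4$. For scale, estimating a normal mean already has constant $1/2$.
- The quantity $G_i^2$ becomes $\zeta_i^2+\sigma_i^2/E$. When all $\nu_i=0$, only the last sum in (2) remains of $\beta$ at order $1/R$.
- A smaller $\gamma$ does not change the leading term. Apply the theorem from the first round with $\gamma+r\ge C_a\chi\kappa^2$, with $D^2$ equal to the finite mean squared distance at that round.
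- The gain concerns large $R$. For the leading term of (3) to dominate, we need in particular $R\gg\kappa^4kb^2/V$, up to logarithms. Noise of the type $\epsilon'$ keeps a factor $\kappa$ in (3). Theorem 3 gives the exact dependence on $\kappa$ under a variance bound alone.

## 5 Tightness of the Bound

### 5.1 The Constant Is the Best Possible

**Theorem 2 (Lower Bound).** *For every $a>3/4$ and $\varepsil>0$, there are $\kappa_0$ and $N_0$ with the following property. Fix $\mu$, $L\ge\kappa_0\mu$, $N\ge N_0$, any $\boldsymbol p,\boldsymbol q,K,E$, and $\gamma$ as in Theorem 1. For all large $R$, some instance satisfying Assumptions 1–3 has*

$$\mathbb EF(w^{(R)})-F^*\ge(A(a)-\varepsil)\frac V{\mu R}.$$

*The instance has exact local gradients, $w^{(0)}=w^*$ and $V=1$. Its vectors $\nabla F_i(w^*)$ do not depend on $R$.*

*Proof.* We confine the noisy coordinates to a narrow cone. The wall of the cone pushes the model along a noise-free axis, and the model returns along that axis only slowly.

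**Step 1: the function.** Fix $\delta\in(0,1)$ and define positive numbers by

$$\lambda=\frac1\delta,\quad\varrho^2=\frac{a^2}{2a\lambda-1},\quad J=(\lambda-1)\varrho^2,\quad\vartheta=1-\frac1{2a},\quad\ell^2=\frac J{\vartheta(1+\delta)}.$$

For $(z,x)\in\mathbb R\times\mathbb R^k$, let

$$\psi(z,x)=(1+\delta)\ell\|x\|/\varrho-z-(\vartheta+\delta)\ell.$$

The set $\mathcal C=\{\psi\le0\}$ is a translated circular cone that contains the origin. Let $\phi(u)=u^2/(2\delta)$ for $u\le\delta$, and $\phi(u)=u-\delta/2$ otherwise. Define

$$f(z,x)=\frac{z^2+\|x\|^2}2+J\phi\Big(\frac{\|x\|}\varrho\Big)+\frac\vartheta{2\delta}\Big(1+\frac{(1+\delta)^2\ell^2}{\varrho^2}\Big)\operatorname{dist}^2\big((z,x),\mathcal C\big).$$

Then $f\ge f(0)=0$, and $f$ is $1$-strongly convex. It is $\kappa_0$-smooth for some $\kappa_0$ that depends on $a$ and $\delta$ but not on $k$. On the half-space $z>-(\vartheta+\delta)\ell$, its last term equals $\frac\vartheta{2\delta}\max\{\psi,0\}^2$.

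Suppose that $s\ge1$, $z=\ell(s-\vartheta)$ and $\|x\|=\varrho s$. Then $\psi=\delta\ell(s-1)\ge0$. The derivative in $z$ is $z-\vartheta\ell(s-1)$, and the radial derivative is $\varrho s+J/\varrho+J(s-1)/\varrho$. Hence

$$\nabla f(z,x)=\Big(\frac{\ell s}{2a},\ \lambda x\Big).\tag{16}$$

At $s=1$, the value of $f$ is at least

$$f_\delta:=\frac{\ell^2}{8a^2}+J\Big(1-\frac\delta2\Big).$$

As $\delta\to0$, we have $J\to a/2$ and $\ell^2\to a^2/(2a-1)$, so $f_\delta\to A(a)$. Fix $\delta$ with $f_\delta\ge A(a)-\varepsil/3$.

**Step 2: its diffusion.** Let $B$ be a Brownian motion in $\mathbb R^k$ with covariance $I/k$. Let $Y$ be the solution of

$$dY_t=-\frac at\big(\nabla f(Y_t)\,dt+(0,dB_t)\big)$$

constructed as in the proof of Theorem 1. For $0<t\le1$, compare it with $\bar Y_t=(\bar z_t,\bar x_t)$, where

$$\bar z_t=\ell(t^{-1/2}-\vartheta),\qquad\bar x_t=-\int_0^t\Big(\frac ut\Big)^{a\lambda}\frac au\,dB_u.$$

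The process $\bar Y$ solves the same equation with $\nabla f(\bar Y_t)$ replaced by $\bar g_t=(\ell t^{-1/2}/(2a),\lambda\bar x_t)$.

We have $\bar x_t\sim\mathcal N(0,\varrho^2I/(kt))$. Obtain $\hat Y_t$ from $\bar Y_t$ by rescaling $\bar x_t$ to norm $\varrho/\sqrt t$. A chi-square variable with $k$ degrees of freedom has variance $2k$, and $|\sqrt u-1|\le|u-1|$. Thus

$$\|\hat Y_t-\bar Y_t\|_2\le\varrho\sqrt{2/(kt)}.$$

Applying (16) at $\hat Y_t$ with $s=t^{-1/2}$ gives

$$\|\nabla f(\bar Y_t)-\bar g_t\|_2\le(\kappa_0+\lambda)\varrho\sqrt{2/(kt)}.$$

The noise cancels in $Y-\bar Y$. By strong convexity, for $0<t_0<1$,

$$\|Y_1-\bar Y_1\|_2\le t_0^a\|Y_{t_0}-\bar Y_{t_0}\|_2+\int_{t_0}^1at^{a-1}\|\nabla f(\bar Y_t)-\bar g_t\|_2\,dt.$$

The first term is $O(t_0^{a-1/2})$ and vanishes as $t_0\downarrow0$. The integral is $O(k^{-1/2})$. Since $\sqrt f$ is Lipschitz and $f(\hat Y_1)\ge f_\delta$, we have $\mathbb Ef(Y_1)\ge A(a)-2\varepsil/3$ for all large $k$.

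**Step 3: the clients.** Put $k=N-1$. Choose vectors $v_1,\dots,v_N$ that span $\mathbb R^k$ and satisfy $\sum_ip_iv_i=0$. After an invertible linear map, we may assume

$$\sum_i\frac{p_i^2}{Kq_i}v_iv_i^\top=\frac Ik.$$

Define

$$F_i(w)=\frac1{\mu T}f(\mu\sqrt T\,w)+\langle(0,v_i),w\rangle,\qquad w^{(0)}=0.$$

These losses are $\mu$-strongly convex and $L$-smooth, with $w^*=0$, $V=1$ and $V'=0$. For the diffusion (7) of this instance, $\mu\sqrt T\,X_{Tt}$ has the law of $Y_t$. Therefore $\mathbb EF(X_T)=\mathbb Ef(Y_1)/(\mu T)$. The quantity $Q$ depends on $R$ only through $\ln T$, so the two-sided estimate (15) finishes the proof. ∎

### 5.2 The Exact Constant under a Variance Bound Alone

Put $\tau=1-1/\kappa$ and

$$\tilde A(a,\kappa)=\frac{a^2}2\int_0^1\frac{x^{2a-2}\,dx}{1-\tau x^{2a}}=\frac a4\int_0^1\frac{u^{-1/(2a)}\,du}{1-\tau u}=\frac a4\ln\kappa+O(1).$$

**Theorem 3 (General Noise).** *Let Assumptions 1–2 hold. Suppose only that the noise of client $i$ is conditionally centered, with conditional second moment at most $\sigma_i^2$. With $V$ as in (2) and $\gamma$ as in Theorem 1,*

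$$\mathbb EF(w^{(R)})-F^*\le\tilde A(a,\kappa)\frac V{\mu R}+o(1/R),$$

*uniformly over instances with the given parameters, in any dimension. For $N=K=E=1$, equality is attained by $R$-dependent instances with independent, non-identically distributed noise.*

*Proof.* Step 1 of the proof of Theorem 1 uses only conditional means and second moments. Apply it with the whole noise in the role of $\epsilon$ and with $\epsilon'=0$. By (6), it suffices to bound $\mathbb EF(y_T)$.

Let $\Phi_\lambda(x)=\min_y\{F(y)+\|x-y\|^2/(2\lambda)\}$ be the Moreau envelope, with $\Phi_0=F$, and put $u=1+\mu\lambda$. The envelope is $(\mu/u)$-strongly convex and $\mu/(u-\tau)$-smooth. Its gradient $v=\nabla\Phi_\lambda(x)$ equals $\nabla F(x-\lambda v)$, so strong convexity of $F$ gives

$$\langle\nabla F(x),v\rangle\ge u\|v\|^2.$$

For $\lambda'>\lambda$, the function $\Phi_{\lambda'}$ is the envelope of $\Phi_\lambda$ with parameter $\lambda'-\lambda$. With $u'=1+\mu\lambda'$, strong convexity of $\Phi_\lambda$ gives

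$$\Phi_{\lambda'}(x)\ge\Phi_\lambda(x)-\frac u{2\mu}\Big(1-\frac u{u'}\Big)\|v\|^2.$$

Choose $u_t=1+\mu\lambda_t=(T/t)^{2a}$. Then $1-u_{t+1}/u_t\le2\mu\eta_t$. Smoothness, the last two displays and $\|y_t\|_2^2\lesssim V/(\mu^2t)$ yield

$$\mathbb E\Phi_{\lambda_{t+1}}(y_{t+1})\le\mathbb E\Phi_{\lambda_t}(y_t)+\frac{\mu\eta_t^2V(1+C\kappa^2/t)}{2(u_{t+1}-\tau)}.$$

Sum over $t$, using $y_\gamma=0$ and $\lambda_T=0$. After multiplication by $\mu T$, the sum converges to $\tilde A(a,\kappa)V$ by dominated convergence. This proves the upper bound.

For equality, use one coordinate for each $t\in\{\gamma,\dots,T-1\}$, and start at $0$. Let the noise at time $t$ be $\pm\sqrt V$ in coordinate $t$, with independent fair signs. Let $F$ be separable, with coordinate $t$ contributing

$$\frac\mu2x^2+\max_{|g|\le\mu b_t}\Big(gx-\frac{g^2}{2(L-\mu)}\Big).\tag{17}$$

On the region $|x|+b_t\ge b_t/\tau$, this equals $\frac\mu2[(|x|+b_t)^2-b_t^2/\tau]$. Set

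$$P_t=\prod_{j=t+1}^{T-1}\Big(1-\frac aj\Big),\qquad b_t=\frac{\tau P_t^2\,\eta_t\sqrt V}{1-\tau P_t^2}.$$

Coordinate $t$ is zero until step $t$ moves it to $\pm\eta_t\sqrt V$. While it stays in the region above, each later step $j$ multiplies $|x|+b_t$ by $1-a/j$. It does stay there, because $P_t(\eta_t\sqrt V+b_t)\ge b_t/\tau$. The final loss is therefore

$$\sum_t\frac{\mu\eta_t^2VP_t^2}{2(1-\tau P_t^2)}.$$

Since $P_t\le((t+1)/T)^a$, and $P_t\to x^a$ when $t/T\to x$, this is $(\tilde A(a,\kappa)+o(1))V/(\mu T)$. ∎

**Remark.** Theorem 3 shows that no argument using only variance bounds can prove Theorem 1. Some dependence on the rank $k$ in (3) is also necessary.

To see this, take $a=K=E=1$ and $2k$ equally weighted, uniformly sampled clients $F(w)\pm w_j$, $j\le k$. Give every coordinate the loss (17) with the common threshold $3/(4\mu T)$, let $\kappa\ge4$, and start at $0$. If $k\gg R^2$, then with high probability no coordinate is hit twice. As $R\to\infty$, the calculation above gives the coefficient

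$$\frac12\int_0^1\Big(1+\frac{3x}4\Big)^2dx-\frac9{32\tau}=\frac{31-9/\tau}{32}.$$

For large $\kappa$ this approaches $11/16>A(1)=5/8$, although $\chi,H,b,V$ and $D$ do not depend on $k$.

## 6 Optimal Client Sampling

Luo et al. approximate the expected duration of a round by $\sum_iq_ic_i$, where $c_i>0$ combines the computation and upload times of client $i$. We keep this approximation.

When all $\nu_i=0$, Theorem 1 certifies accuracy $\varepsil$ after $(1+o(1))A(a)V/(\mu\varepsil)$ rounds. By (2), the leading term of the training time is then proportional to

$$\Big(\sum_iq_ic_i\Big)\Big(\sum_i\frac{g_i^2}{q_i}+V_0\Big),\tag{18}$$

where $g_i^2=p_i^2(\zeta_i^2+\sigma_i^2/E)/K$ and $V_0=(1-1/K)\sum_ip_i^2\sigma_i^2/E$.

This has the form of Problem P3 in [1]. The explicit $V_0$ replaces the ratio $\beta/\alpha$, which is fitted there from pilot runs. In [1], the case $V_0=0$ is solved by Cauchy–Schwarz, and the general case by a grid of convex programs. Their argument extends to all $V_0$ after a shift of the costs.

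**Theorem 4 (Optimal Probabilities).** *Suppose all $g_i>0$. The unique minimizer of (18) over positive probability vectors is*

$$q_i^*\propto\frac{g_i}{\sqrt{c_i-\lambda}},$$

*where $\lambda\in[0,\min_ic_i)$ is the unique solution of $\sum_ig_i\sqrt{\lambda/(c_i-\lambda)}=\sqrt{V_0}$.*

*Proof.* The left side of the equation increases continuously from $0$ to $\infty$, so $\lambda$ exists and is unique. Since $\sum_iq_i=1$, (18) is the product of the squared norms of

$$\Big(\big(\sqrt{q_i(c_i-\lambda)}\big)_i,\ \sqrt\lambda\Big)\quad\text{and}\quad\Big(\big(g_i/\sqrt{q_i}\big)_i,\ \sqrt{V_0}\Big).$$

By Cauchy–Schwarz, it is at least $(\sum_ig_i\sqrt{c_i-\lambda}+\sqrt{\lambda V_0})^2$, which does not depend on $\boldsymbol q$. Proportionality of the first $N$ entries forces $\boldsymbol q=\boldsymbol q^*$, with ratio $\sum_ig_i/\sqrt{c_i-\lambda}$. The equation for $\lambda$ says that the last entries obey the same proportionality. ∎

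## 7 Conclusion and Future Work

For FedAvg with arbitrary client sampling and a learning rate of order $1/r$, the worst-case leading coefficient of the sampling error is exactly $\frac a2+\frac1{8(2a-1)}$, over all condition numbers and population sizes. Neither iterate averaging nor a known stopping time is needed. Under a variance bound alone, the exact coefficient grows like $\ln\kappa$.

Three questions remain open. We have not found the exact sampling constant for a fixed $\kappa$ and $N$. We do not know whether another learning rate that is independent of $R$ can go below $(1+\sqrt2)/4$. The powers of $\kappa$ in the remainder have not been optimized.
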